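# The proximal subproblem of quasiconvex equilibrium problems: solution sets and an optimal algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient and proximal algorithms for quasiconvex equilibrium problems require, at each iteration, a global minimizer of a quasiconvex function plus a squared distance. We determine what the solution set of this nonconvex subproblem can be, and how much it costs to solve the subproblem. The compact solution sets are characterized by a two-point inequality. Their largest Hausdorff dimension is $3/2$ in the plane and $2$ in every dimension $n\ge3$, even under strong quasiconvexity. We also find the exact value for functions with Hölder gradient. For an $L$-Lipschitz function and parameter $\rho$, a normal-subgradient algorithm solves the subproblem globally to accuracy $\varepsilon$ in $1+(\rho L^2/\varepsilon)^2$ iterations. This order is optimal among dimension-free bounds for randomized algorithms. For strongly quasiconvex functions, one proximal step can cost the square of what it costs to minimize the function.

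**Keywords:** Equilibria · Quasiconvexity · Proximal mapping · Hausdorff dimension · Oracle complexity

**Mathematics Subject Classification:** 90C26 · 90C33 · 90C60 · 28A78

## 1 Introduction

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f$ is a real bifunction on $\mathbb R^n\times\mathbb R^n$ that vanishes on the diagonal. The associated equilibrium problem reads
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\ \text{ for all } y\in C. \tag{EP}$$
Fan's existence theorem [7] covers bifunctions that are only quasiconvex in the second variable. For such problems Yen and Muu [19] proposed a linesearch extragradient algorithm that needs no monotonicity. Each of its iterations starts from a point $x\in C$, puts $h:=f(x,\cdot)$, and calls for a global solution of
$$\min\Big\{\Phi(y):=h(y)+\frac1{2\rho}\|y-x\|^2:\ y\in C\Big\}, \tag{MP}$$
where $\rho>0$. The same subproblem is the main step of the proximal methods of Lara [16] and of Iusem and Lara [12], and of their extension to Hadamard spaces [5].

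If $h$ is convex, (MP) has exactly one solution. If $h$ is arbitrary, any nonempty compact $K\subseteq C$ can be the solution set: take $\Phi=\operatorname{dist}(\cdot,K)$. As stressed in [19], quasiconvexity of $h$ does not pass to $\Phi$. It is therefore natural to ask what is left of it. *How large can the set be from which the algorithm picks its next point, and how hard is it to find a nearly optimal point?*

The results we know give conditions for existence or uniqueness. The solution is unique for prox-convex functions [8], and for maxima of smooth functions when $\rho$ is small [19]. For lower semicontinuous strongly quasiconvex functions a solution exists but need not be unique, see [16] and [9, Remarks 21 and 33]. Alves, Grad and Pinta [1] recently avoided the global solution of (MP) by working with approximate stationary points. On the geometric side, bounded gradient orbits of quasiconvex functions have finite length [4], whereas the Tikhonov path of a smooth convex function can have infinite length [2]. We know of no earlier description of the solution sets of (MP), and of no tight complexity bound for it. Running Kiwiel's subgradient method [14] on each ball of a grid centered at $x$ would take $O(\varepsilon^{-3})$ steps.

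In this paper we answer both parts of the question. Section 2 collects preliminaries. In Section 3 we characterize the compact solution sets for quasiconvex, semistrictly quasiconvex and strongly quasiconvex functions. We then show that the largest Hausdorff dimension of a solution set is
$$d(n,\alpha):=\min\Big\{\frac2{1+\alpha},\ 1+\frac{(n-1)(1-\alpha)}2\Big\}.$$
Here $\alpha=0$ in general, and $\alpha\in(0,1]$ when $C=\mathbb R^n$ and $\nabla h$ is locally $\alpha$-Hölder. In Section 4 we give an algorithm of complexity $O(\varepsilon^{-2})$ and prove a matching lower bound.

Up to an additive constant, every $h$ arises from the monotone bifunction $f(u,y)=h(y)-h(u)$. Hence all our examples occur in monotone equilibrium problems.

## 2 Preliminaries on quasiconvexity, normal subgradients and Hölder graphs

**Definition 2.1.** Let $\gamma\ge0$. A function $h$ is *$\gamma$-quasiconvex* on $C$ if
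$$h(\lambda y+(1-\lambda)z)\le\max\{h(y),h(z)\}-\frac\gamma2\lambda(1-\lambda)\|y-z\|^2$$
for all $y,z\in C$ and $\lambda\in[0,1]$. The case $\gamma=0$ is *quasiconvexity*, and the case $\gamma>0$ is *strong quasiconvexity*. A quasiconvex $h$ is *semistrictly quasiconvex* if $h(y)<h(z)$ implies $h<h(z)$ on the open segment between $y$ and $z$.

We say that $\sigma:\mathbb R\to\mathbb R$ has *slopes* in an interval if all its difference quotients lie there. The next lemma follows at once from the definition.

**Lemma 2.1.** *If $w-\frac\gamma2\|\cdot\|^2$ is convex on $C$ and $\sigma$ has slopes in $[m,\infty)$ with $m\ge0$, then $\sigma\circ w$ is $m\gamma$-quasiconvex on $C$. A finite-valued supremum of $\gamma$-quasiconvex functions is $\gamma$-quasiconvex.*

The *normal subdifferential* of $h$ at $y$ is
$$\partial^*h(y):=\{g:\ \langle g,z-y\rangle<0\ \text{ whenever } h(z)<h(y)\}.$$
By separation, it contains a unit vector when $h$ is continuous and quasiconvex on $\mathbb R^n$. The following estimate is standard, see [14].

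**Lemma 2.2.** *Let $h$ be $L$-Lipschitz, let $g\in\partial^*h(y)$ be a unit vector, and let $h(z)<h(y)$. Then $h(y)-h(z)\le L\langle g,y-z\rangle$.*

*Proof.* We have $\langle g,y-z\rangle>0$. The point $z'=z+\langle g,y-z\rangle g$ satisfies $\langle g,z'-y\rangle=0$. Hence $h(y)\le h(z')\le h(z)+L\langle g,y-z\rangle$. ∎

We write $\dim$ for Hausdorff dimension. The facts in the next lemma are known.

**Lemma 2.3.** *Let $n\ge2$, $\alpha\in[0,1]$ and $\beta=(1+\alpha)/2$.*

(i) *The graph of a $\beta$-Hölder map from a bounded subset of $\mathbb R$ to $\mathbb R^{n-1}$ has dimension at most $d(n,\alpha)$.*

(ii) *If $\alpha<1$, the graph of some $\beta$-Hölder map $u:[0,1]\to\mathbb R^{n-1}$ has dimension $d(n,\alpha)$.*

*Proof.* Note that $d(n,\alpha)=\min\{1/\beta,\,1+(n-1)(1-\beta)\}$.

(i) Cover the domain by $O(1/\tau)$ intervals of length $\tau$. The part of the graph above one of them has diameter $O(\tau^\beta)$. It is also covered by $O(\tau^{-(n-1)(1-\beta)})$ cubes of side $\tau$. These two coverings give the two bounds.

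(ii) For $n=2$ the required value is $2-\beta$. The Weierstrass function $\sum_{k\ge0}2^{-\beta k}\cos(2\pi2^kt)$ is $\beta$-Hölder, and its graph has dimension $2-\beta$ by Shen's theorem [18].

For $n\ge3$ the required value is $1/\beta$. A graph projects onto the image of the map, so it suffices to have a planar $\beta$-Hölder curve whose image has dimension $1/\beta$. For $\beta=1/2$, take Hilbert's square-filling curve. For $\beta>1/2$, take the naturally parametrized Koch curve generated by four similarities of ratio $4^{-\beta}$, see [6, Chapter 9]. ∎

## 3 Solution sets and their dimension

Translating and replacing $h$ by $\rho h$, we assume in this section that $x=0$ and $\rho=1$. The solution set of (MP) is denoted by $\operatorname{Prox}h$. For $\mu\ge1$ put
$$G_\mu(p,q):=\|q\|^2-\|p\|^2-\mu\|q-p\|^2=2\langle p,q-p\rangle-(\mu-1)\|q-p\|^2 .$$
This function is concave in each variable separately.

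**Definition 3.1.** A set $K\subseteq\mathbb R^n$ is a *$\mu$-chain* if
$$\mu\|p-q\|^2\le\big|\,\|p\|^2-\|q\|^2\big|\qquad\text{for all } p,q\in K.$$
It is a *strict chain* if this inequality, with $\mu=1$, is strict whenever $p\ne q$.

The inequality in the following proposition is a limiting form of one due to Lara [16], see [9, Proposition 35].

**Proposition 3.1.** *Let $h$ be $\gamma$-quasiconvex on $C$ and let $p$ be a local minimizer of (MP). Then $G_{1+\gamma}(p,q)\ge0$ for every $q\in C$ with $h(q)\le h(p)$. In particular, $\operatorname{Prox}h$ is a $(1+\gamma)$-chain.*

*Proof.* For small $\lambda>0$,
$$0\le\Phi(p+\lambda(q-p))-\Phi(p)\le\lambda\langle p,q-p\rangle+\frac{\lambda^2-\gamma\lambda(1-\lambda)}2\|q-p\|^2 .$$
Divide by $\lambda$ and let $\lambda\downarrow0$. ∎

We shall see that this is essentially the only restriction on $\operatorname{Prox}h$. We first fill the gaps of a chain.

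**Lemma 3.1.** *Let $K$ be a nonempty compact $\mu$-chain. Put $T=\{\|p\|^2:p\in K\}$, $t_0=\min T$ and $t_1=\max T$. There is a continuous curve $p:[t_0,t_1]\to\mathbb R^n$, with $\|p(t)\|^2=t$ and $p(T)=K$, whose image is a $\mu$-chain. If $\mu=1$ and $K$ is strict, the image is strict.*

*Proof.* For each $t\in T$, the set $K$ has exactly one point $p(t)$ of squared norm $t$. Let $(t',t'')$ be a component of $[t_0,t_1]\setminus T$. Since $\langle p(t'),p(t'')-p(t')\rangle\ge0$, the norm increases strictly along the segment $[p(t'),p(t'')]$. We parametrize this segment by the squared norm.

Let $s<t$. We show that $G_\mu(p(s),p(t))\ge0$, with strict inequality in the strict case.

Suppose $t\in T$ and $s\notin T$. Then $s$ lies in a component $(t',t'')$ with $t''\le t$. The point $p(s)$ is a convex combination of $p(t')$ and $p(t'')$ with positive weights, so the claim follows from concavity in the first variable. Thus it holds whenever $t\in T$.

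Suppose $t$ lies in a component $(t',t'')$. Then $p(t)$ is a convex combination of $p(\max\{s,t'\})$ and $p(t'')$ with positive weights. The claim follows from the previous case and concavity in the second variable.

Continuity follows from the chain inequality. ∎

**Theorem 3.1.** *Let $C=\mathbb R^n$ and let $K\subset\mathbb R^n$ be nonempty and compact.*

(i) *$K=\operatorname{Prox}h$ for some lower semicontinuous quasiconvex $h:\mathbb R^n\to\mathbb R$ if and only if $K$ is a $1$-chain.*

(ii) *Suppose $0\notin K$. Then $K=\operatorname{Prox}h$ for some continuous semistrictly quasiconvex $h$ if and only if $K$ is a strict chain.*

(iii) *$K=\operatorname{Prox}h$ for some strongly quasiconvex $h$ if and only if $K$ is a $\mu$-chain for some $\mu>1$. In this case $h$ can be taken locally Lipschitz and $\frac{\mu-1}8$-quasiconvex.*

*Proof.* Necessity in (i) and (iii) is Proposition 3.1. In (ii), let $p,q\in K$ with $\|p\|<\|q\|$. Then $h(q)<h(p)$, so $h(q-\eta p)\le h(p)$ for some $\eta>0$. Proposition 3.1 gives $\langle p,q-p\rangle\ge\eta\|p\|^2>0$, as required.

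For sufficiency take the curve of Lemma 3.1, with $\mu=1$ in cases (i) and (ii).

**Step 1: Construction of $h$.** Let $a=(\mu-1)/2$. For $t\in[t_0,t_1]$ define
$$v(t)=-t+\tfrac12\operatorname{dist}(t,T),\qquad w_t(y)=t-\|y\|^2+(1+a)\|y-p(t)\|^2 .$$
The function $v$ has slopes in $[-\frac32,-\frac12]$, and $w_t-a\|\cdot\|^2$ is affine. The chain inequality gives
$$0\le w_t(p(s))\le2(t-s)\ \ \text{ if } s\le t,\qquad -w_t(p(s))\ge\frac a\mu(s-t)\ \ \text{ if } s\ge t. \tag{1}$$

We need a nondecreasing function $\omega:[0,\infty)\to[0,\infty]$ such that
$$\omega\big(-w_t(p(s))\big)\ge\tfrac32(s-t)\qquad\text{whenever } s\ge t. \tag{2}$$
In case (i) take $\omega\equiv+\infty$. In case (iii) take $\omega(r)=3\mu r/(2a)$. In case (ii) let
$$\omega_0(r)=\tfrac32\max\{s-t:\ t_0\le t\le s\le t_1,\ -w_t(p(s))\le r\}.$$
This function is bounded and nondecreasing. By strictness and compactness, it tends to $0$ as $r\downarrow0$. Hence $\omega(r)=r+\int_1^2\omega_0(\lambda r)\,d\lambda$ is continuous and strictly increasing, vanishes at $0$, and satisfies (2).

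Now put
$$\sigma(r)=\begin{cases}r/4,&r>0,\\-\omega(-r),&r\le0,\end{cases}\qquad
\sigma_0(r)=\begin{cases}r,&r>0,\\-\omega(-r),&r\le0,\end{cases}\qquad
\sigma_1(r)=\begin{cases}r/4,&r>0,\\r,&r\le0.\end{cases}$$
Define $2h$ as the supremum of the functions
$$v(t)+\sigma\circ w_t\ \ (t_0\le t\le t_1),\qquad v(t_0)+\sigma_0\circ w_{t_0},\qquad v(t_1)+\sigma_1\circ w_{t_1}. \tag{3}$$
The last of these is finite, and the family is bounded above at each point. So $h$ is real-valued.

**Step 2: $\operatorname{Prox}h=K$.** Each function in (3) is at most $v(s)$ at the point $p(s)$. Indeed, by (1) and (2), its value is at most $v(t)+\frac12(t-s)$ if its index satisfies $t\ge s$, and at most $v(t)-\frac32(s-t)$ if $t<s$. Since $v(s)=-s$ on $T$, we get $\Phi\le0$ on $K$.

Let $y$ be arbitrary and put $s=\|y\|^2$. There are three cases.

- If $s<t_0$, then $w_{t_0}(y)>t_0-s>0$. The term with $\sigma_0$ gives $2h(y)>-s$.
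- If $s>t_1$, then $w_{t_1}(y)>t_1-s$. The term with $\sigma_1$ gives $2h(y)>-t_1+\sigma_1(t_1-s)=-s$.
- If $t_0\le s\le t_1$, then $2h(y)\ge v(s)+w_s(y)/4$. For $s=t_1$ this follows from the term with $\sigma_1$. For $s<t_1$, note that $w_t(y)>0$ when $t>s$, and let $t\downarrow s$. Therefore
$$2\Phi(y)\ge\tfrac12\operatorname{dist}(s,T)+\tfrac14\|y-p(s)\|^2 .$$

Thus $\Phi\ge0$, with equality exactly on $K$.

**Step 3: Regularity of $h$.** In case (i), all functions in (3) have closed convex sublevel sets. Hence so does $h$.

In case (iii), the functions $\sigma,\sigma_0,\sigma_1$ are Lipschitz with slopes at least $1/4$. So $h$ is locally Lipschitz, and $2h$ is $\frac{\mu-1}4$-quasiconvex by Lemma 2.1.

In case (ii), the terms in (3) are jointly continuous in $(t,y)$. So the supremum is attained, and $h$ is continuous and quasiconvex. Let $h(y)<h(y')$, let $z$ lie in the open segment between $y$ and $y'$, and let $b$ be a term with $b(z)=2h(z)$. As a strictly increasing function of an affine function, $b$ is constant or strictly monotone on the segment. Since $b(y)<2h(y')$ and $b(y')\le2h(y')$, both alternatives give $h(z)<h(y')$. ∎

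The following elementary example will be used again in Section 4.

**Example 3.1.** Let $e$ be a unit vector, and let $k(r)=-\frac12(6-\sqrt r)^2$. This function is strictly concave on $[0,\infty)$, with $k'(r)=3/\sqrt r-\frac12$. For $0<r_0<r_1<36$, let $\varphi:\mathbb R\to\mathbb R$ equal $k$ on $[r_0,r_1]$ and follow the tangent lines at $r_0$ and $r_1$ outside this interval.

The function $h(y)=\varphi(\|y-6e\|^2)$ has a locally Lipschitz gradient. It is $2k'(r_1)$-quasiconvex, and this modulus is arbitrarily large for small $r_1$. With $s=\|y-6e\|$ we have $\|y\|\ge|6-s|$, so
$$\Phi(y)\ge\varphi(s^2)-k(s^2)\ge0 .$$
We have $\Phi(y)=0$ exactly on the segment $\{(6-s)e:\ \sqrt{r_0}\le s\le\sqrt{r_1}\}$, which is therefore $\operatorname{Prox}h$.

To obtain rough solution sets from differentiable functions we need a second construction.

**Proposition 3.2.** *Let $0<\alpha<1$, $\beta=(1+\alpha)/2$, $\gamma>0$ and $C=\mathbb R^n$. There is $\kappa\in(0,1]$ with the following property. Suppose $t_1-t_0\le1$ and $p:[t_0,t_1]\to\mathbb R^n$ satisfies*
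$$\|p(t)\|^2=t,\qquad\|p(t)-p(s)\|\le\kappa|t-s|^\beta .$$
*Then the image of $p$ equals $\operatorname{Prox}h$ for some $\gamma$-quasiconvex $h$ with locally $\alpha$-Hölder gradient.*

*Proof.* Below, $c$ denotes constants that depend only on $n,\alpha,\gamma$.

**Step 1: A convex family with minimizers $p(t)$.** Extend $p$ continuously to $\mathbb R$ by constants, and put $r_j=\kappa2^{-j\beta}$ for $j\in\mathbb Z$. For $j\ge0$, let $p_j$ be the convolution of $p$ with a standard mollifier supported in $[-2^{-j},2^{-j}]$. For $j<0$, let $p_j\equiv p(t_0)$. Then
$$\|p_j-p\|\le r_j,\qquad\|p_j'\|\le c2^jr_j,\qquad\|p_j''\|\le c4^jr_j . \tag{4}$$

Let $\psi\ge0$ be a smooth convex function on $\mathbb R^n$ that vanishes on the unit ball, has bounded first and second derivatives, and satisfies
$$\nabla^2\psi(z)\succeq(2+3\gamma)I\qquad\text{for } 2\le\|z\|\le7 .$$
For instance, take $\psi(z)=\chi(\|z\|)$, where $\chi=0$ on $[0,1]$ and $\chi''$ is a large smooth bump that is positive exactly on $(1,8)$. Define
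$$V(t,y)=\sum_{j\in\mathbb Z}V_j(t,y),\qquad V_j(t,y)=r_j^2\,\psi\Big(\frac{y-p_j(t)}{r_j}\Big).$$
By (4), $V_j(t,p(t))=0$, and so $0\le V_j(t,y)\le cr_j\|y-p(t)\|$. The terms with $j<0$ form a locally finite sum that is independent of $t$. Hence the series converges.

For $j\ge0$, the chain rule and (4) give
$$|\partial_tV_j|\le c2^jr_j^2=c\kappa^22^{-j\alpha},\qquad\|\nabla V_j\|\le c2^{-j\alpha},\qquad\|\nabla^2V_j\|\le c(1+4^jr_j^2)\le c2^{j(1-\alpha)},$$
where $\nabla$ acts on $(t,y)$. Since $\sum_{j\ge0}\min\{2^{-j\alpha},2^{j(1-\alpha)}\tau\}\le c\tau^\alpha$ for $\tau>0$, the function $V$ has a locally $\alpha$-Hölder gradient. We fix $\kappa$ so small that $|\partial_tV|\le\frac12$.

Let $y\ne p(t)$. As $r_j/r_{j+1}<2$, some $j$ satisfies $3r_j<\|y-p(t)\|<6r_j$. Then $2<\|y-p_j(t)\|/r_j<7$, so the Hessian of $V_j(t,\cdot)$ is at least $(2+3\gamma)I$ near $y$. All other terms are convex in $y$. Thus $V(t,\cdot)-\frac{2+3\gamma}2\|\cdot\|^2$ is locally convex away from one point. Being continuously differentiable, it is convex. In particular, $p(t)$ is the only zero of the nonnegative function $V(t,\cdot)$.

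**Step 2: Definition of $h$.** Let $W(t,y)=t-\|y\|^2+V(t,y)$. Since $\frac12\le\partial_tW\le\frac32$, the equation $W(t,y)=0$ has a unique root $t=\theta(y)$. By the implicit function theorem, $\nabla\theta=-\nabla_yW/\partial_tW$, which is locally $\alpha$-Hölder. Put $h=-\theta/2$.

Let $t=\min\{\theta(y),\theta(y')\}$ and $z=\lambda y+(1-\lambda)y'$. The function $W(t,\cdot)$ is strongly convex with modulus $3\gamma$, and it is nonpositive at $y$ and $y'$. So
$$W(t,z)\le-\tfrac{3\gamma}2\lambda(1-\lambda)\|y-y'\|^2,\qquad\text{whence}\qquad\theta(z)\ge t+\gamma\lambda(1-\lambda)\|y-y'\|^2 .$$
This says that $h$ is $\gamma$-quasiconvex.

Finally, $2\Phi(y)=\|y\|^2-\theta(y)$ has the same sign as $W(\|y\|^2,y)=V(\|y\|^2,y)$. Hence $\Phi\ge0$, with equality if and only if $y=p(\|y\|^2)$, that is, if and only if $y$ lies on the curve. ∎

**Theorem 3.2.**

(i) *If $h$ is quasiconvex on $C$, then $\dim\operatorname{Prox}h\le d(n,0)=\min\{2,\frac{n+1}2\}$. The same bound holds for the set of all local minimizers of (MP), taken over all $\rho>0$.*

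(ii) *If moreover $C=\mathbb R^n$ and $h$ has a locally $\alpha$-Hölder gradient, $0<\alpha\le1$, then $\dim\operatorname{Prox}h\le d(n,\alpha)$.*

(iii) *All these bounds are attained. For every $n\ge1$, $\alpha\in[0,1]$ and $\gamma>0$, there is a $\gamma$-quasiconvex $h$ on $C=\mathbb R^n$ such that $\operatorname{Prox}h$ is an arc of dimension $d(n,\alpha)$. It is locally Lipschitz, and for $\alpha>0$ it has a locally $\alpha$-Hölder gradient.*

*Proof.* For $n=1$ the upper bounds are trivial. Example 3.1 proves (iii) when $n=1$ or $\alpha=1$. So let $n\ge2$ and $\beta=(1+\alpha)/2$.

**Step 1: Upper bounds.** Let $K$ be the set to be estimated. It suffices to prove that, on each bounded part of $K$, there is $M$ with
$$\|p-q\|\le M\,\big|\,\|p\|-\|q\|\,\big|^\beta . \tag{5}$$
Indeed, away from the origin $p/\|p\|$ is then a $\beta$-Hölder function of $\|p\|$. Polar coordinates and charts of the sphere express $K\setminus\{0\}$ as a countable union of bi-Lipschitz images of the graphs in Lemma 2.3(i).

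In (i), Proposition 3.1 applied to $\rho h$ shows that $G_1(p,q)\ge0$ whenever $p,q\in K$ and $h(q)\le h(p)$. So $K$ is a $1$-chain, which gives (5) with $\beta=1/2$.

In (ii), assume $K\neq\emptyset$ and normalize $\min\Phi=0$. Let $p,q\in K$ with $\|p\|<\|q\|\le R$, and put $\tau=\|q\|-\|p\|$. Since $\nabla\Phi(q)=0$, there is $M'$, depending only on $h$ and $R$, such that $\Phi(z)\le M'\tau^{1+\alpha}$ for all $z\in[0,q]$ with $\|z\|\ge\|p\|$. Choose such a $z$ with
$$\|z\|^2=\min\{\|q\|^2,\ \|p\|^2+2M'\tau^{1+\alpha}\}.$$
Whichever term attains the minimum, $h(z)\le-\|p\|^2/2=h(p)$. By Proposition 3.1,
$$\|z-p\|^2\le\|z\|^2-\|p\|^2\le2M'\tau^{1+\alpha}.$$
Since $\|q-z\|\le\tau$, we obtain (5).

**Step 2: Sharpness for $\alpha<1$.** Take $u$ from Lemma 2.3(ii), scaled so that $\|u\|\le1$. For $0<\eta\le\frac12$ and $1\le t\le1+\eta$, put
$$z(t)=\eta\,u\Big(\frac{t-1}\eta\Big),\qquad p(t)=\Big(\sqrt{t-\|z(t)\|^2},\ z(t)\Big).$$
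The map $(t,z)\mapsto(\sqrt{t-\|z\|^2},z)$ is bi-Lipschitz on $[1,2]\times\{\|z\|\le\frac12\}$. Hence the image of $p$ is an arc of dimension $d(n,\alpha)$. Moreover $\|p(t)\|^2=t$, and $p$ is $\beta$-Hölder with a constant $\kappa=O(\eta^{1-\beta})$, which is as small as we please.

If $\alpha>0$, apply Proposition 3.2. If $\alpha=0$, the arc is a $\kappa^{-2}$-chain, and Theorem 3.1(iii) applies. ∎

**Remark 3.1.** (i) For $n=3$ and $\alpha=0$, the solution set in Step 2 projects onto a full square, although $h$ is strongly quasiconvex with an arbitrarily large modulus. So the uniqueness under strong quasiconvexity that is suggested in [19] fails as badly as quasiconvexity allows.

(ii) The bound also applies to the Tikhonov subproblem studied in [11]: find $p\in C$ with $f(p,y)+\rho^{-1}\langle p,y-p\rangle\ge0$ for all $y\in C$. Let $f$ be pseudomonotone, meaning that $f(p,q)\ge0$ implies $f(q,p)\le0$. Any two solutions can be labelled so that $f(p,q)\le0$, and then $G_1(p,q)\ge0$. Hence the solutions form a $1$-chain and have dimension at most $d(n,0)$.

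This number cannot be lowered, even for continuous variational inequalities. For the differentiable functions of Theorem 3.2(iii), the bifunction $f(p,y)=\langle\nabla h(p),y-p\rangle$ is pseudomonotone. Every point of $\operatorname{Prox}h$ solves its Tikhonov subproblem with $\rho=1$, and $d(n,\alpha)\to d(n,0)$ as $\alpha\downarrow0$.

## 4 Algorithm and its complexity

We return to arbitrary $x\in C$ and $\rho>0$, and make the following assumptions.

- **(A1)** $h$ is quasiconvex on $\mathbb R^n$.
- **(A2)** $h$ is $L$-Lipschitz on $\mathbb R^n$.

An *oracle* for $h$ returns, at any point $y\in\mathbb R^n$, the value $h(y)$ and a unit vector in $\partial^*h(y)$. A point $y\in C$ is an *$\varepsilon$-solution* of (MP) if $\Phi(y)\le\min_C\Phi+\varepsilon$.

By Section 3, all local minimizers lie on one chain, ordered by their distance from $x$. The algorithm below sweeps outward in the same order. Its step is Haugazeau's projection [10], used here with a shifted normal cut. The observation is that a single sweep solves the nonconvex problem globally.

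**Algorithm 4.1.** Take $\delta>0$ and $R>0$.

**Initialization:** Set $y^0=x$.

**Iteration $k=0,1,\dots$**

- Obtain $h(y^k)$ and a unit vector $g^k\in\partial^*h(y^k)$. Put
$$C_k=\{y\in C:\ \langle y^k-x,\,y-y^k\rangle\ge0,\ \ \langle g^k,\,y-y^k\rangle\le-\delta\}.$$
- If $C_k$ has no point within distance $R$ of $x$, **stop** and return the iterate with the least value of $\Phi$.
- Otherwise let $y^{k+1}$ be the projection of $x$ onto $C_k$.

**Proposition 4.1.** *Under (A1) and (A2), the algorithm stops after at most $1+R^2/\delta^2$ oracle calls. For every $y\in C$ with $\|y-x\|\le R$, some iterate satisfies*
$$\|y^k-x\|\le\|y-x\|\qquad\text{and}\qquad h(y^k)\le h(y)+L\delta .$$

*Proof.* Since $y^{k+1}\in C_k$,
$$\|y^{k+1}-x\|^2\ge\|y^k-x\|^2+\|y^{k+1}-y^k\|^2\ge\|y^k-x\|^2+\delta^2 .$$
Hence every iterate satisfies $k\delta^2\le\|y^k-x\|^2\le R^2$.

By the stopping rule there is a first index $k$ with $y\notin C_k$. We have $\langle y^k-x,y-y^k\rangle\ge0$. This is trivial for $k=0$, and otherwise it is the projection inequality for the set $C_{k-1}$, which contains $y$. It follows that $\|y^k-x\|\le\|y-x\|$.

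It also follows that $y$ violates the second constraint of $C_k$, that is, $\langle g^k,y^k-y\rangle<\delta$. So either $h(y^k)\le h(y)$, or Lemma 2.2 gives $h(y^k)-h(y)<L\delta$. ∎

**Theorem 4.1.** *Let $\rho,L,\varepsilon>0$.*

(i) *Under (A1) and (A2), Algorithm 4.1 with $R=\rho L$ and $\delta=\varepsilon/L$ returns an $\varepsilon$-solution of (MP) after at most $1+(\rho L^2/\varepsilon)^2$ oracle calls. The same iterates contain an $\varepsilon$-solution for every parameter in $(0,\rho]$.*

(ii) *Suppose $N:=\lfloor\rho L^2/(4900\,\varepsilon)\rfloor\ge1$. Let $n=N^2+1$ and $x=0$, and let $C$ be the ball of radius $6\rho L/35$ about $0$. Consider the functions $h$ that satisfy (A1) and (A2) and are $\frac1{2\rho}$-quasiconvex on $C$. If a randomized algorithm makes at most $Q$ oracle calls and returns an $\varepsilon$-solution with probability at least $\frac12$, for every such $h$ and every oracle for it, then*
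$$Q\ge N^2/4-1 .$$

*Proof.* (i) Let $y\in C$ with $r=\|y-x\|>R$. Moving $y$ toward $x$ until its distance from $x$ is $R$ changes $\Phi$ by at most $L(r-R)-(r^2-R^2)/(2\rho)<0$. So (MP) has a solution within distance $R$ of $x$, and the same holds for smaller parameters. Apply Proposition 4.1 to that solution.

(ii) With $\lambda=\rho L/35$, the scaling $h\mapsto(\lambda^2/\rho)h(\cdot/\lambda)$ reduces the claim to the case
$$\rho=1,\qquad L=35,\qquad C=\{\|y\|\le6\},\qquad\varepsilon\le\frac1{4N}.$$
We cut part of the segment of solutions in Example 3.1 into $N$ pieces and hide a better point near one of them. Each piece is guarded by a maximum of $N$ coordinates with random signs. Such maxima are the classical hard instances of convex optimization [17], and the count of revealed signs in Step 3 follows an idea of [3].

**Step 1: The functions.** Write $y=(y_0,(y_{ji})_{1\le j,i\le N})$, and let $e$ be the unit vector of the coordinate $y_0$. With $s=\|y-6e\|$, put $w(y)=s^2$ for $s\le12$ and $w(y)=24s-144$ otherwise. This function is convex, differentiable and $24$-Lipschitz, and it equals $\|y-6e\|^2$ on $C$.

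Take $\varphi$ from Example 3.1 with $[r_0,r_1]=[4,9]$. It has slopes in $[\frac12,1]$. Let
$$I_0=\mathbb R\setminus(4,8),\qquad I_j=\Big[4+\frac{4(j-1)}N,\ 4+\frac{4j}N\Big]\quad(1\le j\le N),$$
and put $\varphi_j=\varphi-\frac14\operatorname{dist}(\cdot,I_j)$. Each $\varphi_j$ has slopes in $[\frac14,\frac54]$, and $\max_j\varphi_j=\varphi$. Define the *branches*
$$b_j(y)=\varphi_j(w(y))\quad(0\le j\le N),\qquad b_{ji}^\pm(y)=\varphi_j\big(w(y)\pm4y_{ji}\big)\quad(1\le j,i\le N).$$
Every branch is $35$-Lipschitz and quasiconvex on $\mathbb R^n$, and is $\frac12$-quasiconvex on $C$. By Lemma 2.1, the same is true of any maximum of branches.

For $\xi\in\{+,-\}^{N\times N}$, let $h_\xi$ be the maximum of all $b_j$ and all $b_{ji}^{\xi_{ji}}$. For $1\le J\le N$, let $h_{\xi,J}$ be the same maximum with $b_J$ left out. Since $h_\xi\ge\varphi\circ w$, Example 3.1 gives
$$h_\xi(y)+\tfrac12\|y\|^2\ge0\qquad\text{for all } y\in C. \tag{6}$$

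**Step 2: Every $\varepsilon$-solution $\hat y$ for $h_{\xi,J}$ satisfies $h_{\xi,J}(\hat y)<h_\xi(\hat y)$.** Let $m$ be the midpoint of $I_J$, and let $\nu=1/(16N)$. Identifying signs with $\pm1$, define $y$ by
$$y_0=6-\sqrt{m-\nu},\qquad y_{Ji}=-\frac{\xi_{Ji}}{4N},\qquad y_{ji}=0\quad(j\ne J).$$
Then $w(y)=m$ and
$$\tfrac12\|y\|^2=\tfrac12(6-\sqrt m)^2+6\big(\sqrt m-\sqrt{m-\nu}\big)\le-\varphi(m)+3\nu .$$
In particular $y\in C$.

For $j\ne J$ we have $\operatorname{dist}(m,I_j)\ge2/N$. So every branch with first index $j\neq J$ is at most $\varphi(m)-\frac1{2N}$ at $y$. Also
$$b_{Ji}^{\xi_{Ji}}(y)\le\varphi\big(m-\tfrac1N\big)\le\varphi(m)-\tfrac1{2N}.$$
Therefore
$$h_{\xi,J}(y)+\tfrac12\|y\|^2\le-\frac5{16N}<-\varepsilon .$$
Thus an $\varepsilon$-solution has a negative objective value, and the claim follows from (6).

**Step 3: The oracle.** At a query $y$, list all branches, with both signs, in nonincreasing order of their values at $y$. Break ties by a fixed order in which the $b_j$ come last. Scan the list up to the first branch that belongs to the given maximum $h$. Return its value, which is $h(y)$, and the normalized gradient at $y$ of its inner function, $w$ or $w\pm4y_{ji}$. If this gradient is zero, return $e$.

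This is a valid oracle. Indeed, $h(z)<h(y)$ forces the convex inner function to be smaller at $z$ than at $y$, and no such $z$ exists if its gradient vanishes.

Call a pair $(j,i)$ *inspected* once some scan has reached $b_{ji}^+$ or $b_{ji}^-$. Since $\max\{b_{ji}^+,b_{ji}^-\}\ge b_j$, a scan reaches $b_j$ with $j\ge1$ only after all $N$ pairs $(j,i)$ have been inspected.

Fix the random seed of the algorithm, and treat its output as one more query. Run it on $h_\xi$ with $\xi$ uniformly distributed. At any moment, the run so far is determined by the signs of the inspected pairs. So the sign of a newly inspected pair is uniform given the past, and the scan ends at that branch with probability $\frac12$. Each query therefore inspects at most two new pairs in expectation. Let $B(\xi)$ be the set of $j\in\{1,\dots,N\}$ for which some scan reaches $b_j$. Then
$$\mathbb E\,|B(\xi)|\le\frac{2(Q+1)}N .$$

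If $J\notin B(\xi)$, the runs on $h_\xi$ and $h_{\xi,J}$ coincide, including the value at the output. By Step 2, the algorithm then fails on $h_{\xi,J}$. For $J$ uniform and independent of $\xi$, it therefore succeeds on $h_{\xi,J}$ with probability at most $2(Q+1)/N^2$. Averaging over the seed gives $\frac12\le2(Q+1)/N^2$. ∎

**Remark 4.1.** (i) The proof of the lower bound is unchanged if the oracle discloses the whole branch at which the scan ends. In particular, the normalization of gradients plays no role in it.

(ii) Minimizing $h$ itself is much cheaper. This follows from the weighted summation argument of [15]; see [13] for related rates. Let $h$ satisfy (A1) and (A2) and be $\gamma$-quasiconvex on $C$, with $\gamma>0$ and minimizer $y^*$. Put $m=\gamma/(2L)$. Starting from $z^1\in C$, iterate
$$z^{k+1}=P_C(z^k-\lambda_kg^k),\qquad\lambda_k=\frac2{m(k+1)},$$
where $g^k\in\partial^*h(z^k)$ is a unit vector and $P_C$ is the projection onto $C$.

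Let $d_k=\|z^k-y^*\|$ and $v_k=\langle g^k,z^k-y^*\rangle$. Lemma 2.2, applied to points of $[z^k,y^*]$ tending to $z^k$, gives $v_k\ge md_k^2$. Hence
$$d_{k+1}^2\le d_k^2-2\lambda_kv_k+\lambda_k^2\le\frac{k-1}{k+1}d_k^2-\lambda_kv_k+\lambda_k^2 .$$
Multiplying by $k(k+1)$ and summing yields $\min_{k\le Q}v_k\le4/(m(Q+1))$. By Lemma 2.2,
$$\min_{k\le Q}h(z^k)-h(y^*)\le\frac{8L^2}{\gamma(Q+1)} .$$

On the class of Theorem 4.1(ii), the problem (EP) with $f(u,y)=h(y)-h(u)$ is thus solved to accuracy $\varepsilon$ with $\lceil16\rho L^2/\varepsilon\rceil$ oracle calls. Solving one of its subproblems (MP) to the same accuracy takes order $(\rho L^2/\varepsilon)^2$ calls in the worst case.

## Conclusion

Adding a squared distance destroys quasiconvexity, but the minimizers still form a chain, and every compact chain occurs. This yields the sharp dimensions $1,\frac32,2,2,\dots$ for $n=1,2,3,4,\dots$, and their counterparts for Hölder gradients. Strong quasiconvexity does not reduce them. The same ordering leads to a global algorithm for the subproblem with optimal dimension-free oracle complexity.

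Two limitations should be noted. The complexity bound counts oracle calls, and each call is accompanied by a projection onto $C$ cut by two halfspaces. The refined dimension bound for differentiable functions is proved only for $C=\mathbb R^n$, and its exact form for general $C$ is not determined here.
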